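# When Maximal Dissent Waits in Line: Load-Balancing Can Take Cubic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Load-Balancing scheme of Verma, Vasconcelos, Mitra and Touri, all agents act at once, and two neighbors average when each is the other's most distant neighbor. We ask whether this parallelism improves the worst-case convergence time. Apart from a possible logarithmic factor for scalar states, it does not. For states in the plane, an open set of initial conditions on the ring activates exactly one edge per round forever, and the worst-case averaging time on $n$ agents is $\Theta(n^3\log(1/\epsilon))$. For scalar states, we construct a fixed bounded-degree graph on which only $O(1)$ edges are active per round and halving the variance takes $\Omega(n^3/\log n)$ rounds. The classical scalar algorithm on which the scheme is modeled needs $O(n^2)$ rounds. The slowdown persists in the distributed subgradient method, and a known change to the acceptance rule removes it in every dimension.

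## 1 Introduction

Distributed subgradient methods alternate local descent with averaging, and the speed of the averaging determines their dependence on the network. Randomized Gossip [2] averages over one random edge per round. Greedy schemes use the current states to choose an edge with large disagreement [3].

Verma, Vasconcelos, Mitra and Touri [1] proved that three such *max-dissent* schemes yield convergent subgradient methods. One of them, Global Max-Gossip, averages over the single edge of largest dissent and halves the variance in $O(n^3)$ rounds. Another, Load-Balancing, averages simultaneously over all edges whose dissent is locally largest. It is the fastest scheme per round in their experiments, and its lead grows with the diameter. They remark that its contraction bound might be improved by the number of edges active in a round. This paper asks how large that number must be in the long run.

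There is reason to expect it to be large. An edge that has just been averaged has zero dissent, so on a path it separates two pieces, each with its own local maximum. Moreover, the closest relatives of the scheme need only about $n^2$ rounds for scalar states. These include the balancing algorithm of Nedić, Olshevsky, Ozdaglar and Tsitsiklis [4], from which the scheme is derived, the max-neighbor algorithm of Dinitz, Fineman, Gilbert and Newport [5], and its deterministic variants [6, 7]. Quadratic lower bounds are known for smooth local update rules [8] and for matching-based rules on changing graphs [5]. We know of no superquadratic lower bound for a synchronous max-dissent rule.

For *fixed* edge weights, it is familiar from the matching algorithms of Preis [9] and Hoepman [10] that a monotone path has only one locally heaviest edge. Here each averaging changes the neighboring weights, so the dynamics must keep rebuilding the obstruction for about $n^3$ rounds. It was observed in [1] that scalar Load-Balancing is sequential on the complete graph, but there the variance halves in $O(n)$ rounds anyway.

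### 1.1 Contributions

- We show that the worst-case averaging time of Load-Balancing is $\Theta(n^3\log(1/\epsilon))$ in every dimension $d\ge2$. The general upper bound in [1] is $O(n^5\log(1/\epsilon))$.
- We prove an $\Omega(n^3/\log n)$ lower bound for $d=1$, on a fixed graph of bounded degree and independently of tie-breaking. This is our main construction.
- We give an estimation problem on which the subgradient method remains sequential forever, with disagreement of order $n^3$ times the step-size. The acceptance rule of [5] reduces this factor to $O(n^2)$.

### 1.2 Organization

Section 2 defines the scheme and gives the upper bound. Section 3 states the lower bounds and proves the planar one. Section 4 contains the scalar construction, Section 5 treats optimization, and Section 6 concludes. Technical proofs are in the appendices.

### 1.3 Notation

The graph $\mathcal G=([n],\mathcal E)$ is connected and has diameter $D$. The rows of $X\in\mathbb R^{n\times d}$ are the states $\mathbf x_i$, with mean $\bar{\mathbf x}$. We write
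$$V(X)=\sum_i\|\mathbf x_i-\bar{\mathbf x}\|^2=\frac1n\sum_{i<j}\|\mathbf x_i-\mathbf x_j\|^2 .$$
The *length* of an edge $ij$ is its dissent $\|\mathbf x_i-\mathbf x_j\|$. An edge *fires* when both endpoints adopt their average. Firing an edge of length $\ell$ lowers $V$ by $\ell^2/2$. Round $t$ takes $X(t)$ to $X(t+1)$. We identify $\mathbb R^2$ with $\mathbb C$.

## 2 Problem Formulation

Let $\mathcal S_i$ be the set of neighbors whose states are farthest from that of agent $i$. In a round of Load-Balancing, each agent $i$ sends a request to every member of $\mathcal S_i$. It then acknowledges one of the requests it received from $\mathcal S_i$, chosen uniformly and independently. An edge fires if its endpoints acknowledge each other.

**Definition 1.** An edge is *dominant* if it is strictly longer than every adjacent edge, and *blocked* if some adjacent edge is strictly longer. A state *selects* a matching if the edges of that matching are dominant and all other edges are blocked.

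Dominant edges fire and blocked edges do not [1, Proposition 1]. Our lower bounds use no other property of the scheme.

**Definition 2.** The *averaging time* $T_\epsilon(n,d)$ is the least $t$ such that Load-Balancing satisfies $\mathbb E V(X(t))\le\epsilon V(X(0))$ for every connected graph on $n$ vertices and every $X(0)\in\mathbb R^{n\times d}$.

**Proposition 1.** *For every graph and dimension,*
$$\mathbb E[V(X(t+1))\mid X(t)]\le\Big(1-\frac1{2(n-1)D^2}\Big)V(X(t)).$$

A bound of this order is noted in [1] when there are no ties. Appendix A shows that ties cost only a factor of two.

## 3 Sequential behavior of Load-Balancing

**Theorem 2 (Planar states).** *On the ring with $n$ vertices, $n$ large, there is a nonempty open set of states $X(0)\in\mathbb R^{n\times2}$ from which Load-Balancing fires exactly one edge in every round and coincides with Global Max-Gossip. For one state in this set,*
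$$V(X(t))=e^{-\gamma_nt}\,V(X(0)),\qquad 0<\gamma_n\le(8\pi^2+o(1))\,n^{-3},$$
*and throughout the set $V(X(t))\ge\frac12e^{-\gamma_nt}V(X(0))$.*

For comparison, Randomized Gossip on the ring contracts $\mathbb EV$ by a factor of at most $1-(1-\cos\frac{2\pi}n)/n$ per round, a rate of $(2\pi^2+o(1))n^{-3}$. In the worst case, Load-Balancing thus gains a factor of at most $4+o(1)$ while sending $n$ times as many states.

**Theorem 3 (Scalar states).** *There are constants $c,C>0$ with the following property. For every large $n$ there are a connected graph on $n$ vertices, of maximum degree at most $C$, and a nonconstant state $X(0)\in\mathbb R^n$ such that, for all $t\le cn^3/\ln n$, the state $X(t)$ selects a matching of at most $C$ edges and*
$$V(X(t))\ge(1-C/\ln n)\,V(X(0)).$$

Embedding the plane in $\mathbb R^d$ and using Proposition 1 gives the following.

**Corollary 1.** *For $d\ge2$ and $\epsilon\le1/2$, we have $T_\epsilon(n,d)=\Theta(n^3\log(1/\epsilon))$. Moreover, $T_{1/2}(n,1)$ is $\Omega(n^3/\log n)$ and $O(n^3)$.*

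*Proof of Theorem 2.* Label the agents modulo $n$, and suppose that the edge $\{t,t+1\}$ fires in round $t$, producing the common value $m_t\in\mathbb C$. The state at time $t$ is then
$$x_t=m_{t-1},\qquad x_{t-k}=m_{t-k}\quad(1\le k\le n-1),\tag{1}$$
and
$$2m_t=m_{t-1}+m_{t+1-n}.\tag{2}$$
The sequence $m_t=w^{-t}$ solves (2) exactly when $w^{n-1}+w=2$. Every root other than $1$ has $|w|>1$. All roots are simple, since $(n-1)w^{n-2}+1\neq0$ for $|w|\ge1$.

Put $\varphi(s)=-s-\log(2-e^s)=s^2+O(s^3)$. Then $e^s$ is a root whenever $s=(2\pi\mathrm i-\varphi(s))/n$. For large $n$, the right-hand side is a contraction of the disc $|s|\le7/n$. Its fixed point is $2\pi\mathrm i/n+O(n^{-3})$, and substituting once more gives $\operatorname{Re}s=4\pi^2n^{-3}+O(n^{-4})$. Let $w$ have least modulus among the roots other than $1$. Then
$$0<\ln|w|\le(4\pi^2+o(1))n^{-3},\qquad |w|^{n-2}<2 .$$

Take $m_t=w^{-t}$, and measure lengths at time $t$ in units of $|w|^{-t}|w-1|$. Going backward around the ring from $\{t-1,t\}$, the lengths are
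$$0,\ |w|,\ |w|^2,\ \dots,\ |w|^{n-2},\ 2,$$
where the last belongs to $\{t,t+1\}$. They increase strictly. The state therefore selects this edge alone, and it is the global max-edge. Each round multiplies the state by $w^{-1}$ and shifts the labels, so $\gamma_n=2\ln|w|$.

A nearby initial state selects the same first edge, and after one round it has the form (1). Expand the corresponding solution of (2) in the characteristic roots. The root $1$ contributes a translation. The coefficient of $w^{-t}$ is close to $1$, and the remaining terms have small coefficients and decay at least as fast. After translation, multiplication by $w^t$ and relabeling, the state is therefore close to the unperturbed initial state, uniformly in $t$. The strict inequalities persist, and the bound on $V$ follows. ∎

## 4 A slow network with scalar states

The planar trajectory depends on a complex root, and the scalar case needs a different mechanism. We block waiting edges with a *scaffold* of edges that never fire. The longest scaffold edges must themselves be blocked at all times. This is done by *chains* of edges of slowly increasing length, which are alternately extended and retracted at their far ends. One such cycle blocks the scaffold for $\Theta(n)$ rounds and uses $O(1)$ firings per vertex.

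Let $L$ be a large integer, $P=48L$ and $\omega=3/13$. We build a graph, a $P$-periodic *schedule* of matchings, and a $P$-periodic *reference trajectory* $x^\circ(t)$. The words "above" and "below" refer to state values.

### 4.1 Cells and necklaces

A *cell* with center $c$ is a path $a^-p^-q^-u^-u^+q^+p^+a^+$. A *burst* at time $\tau$ fires $u^-u^+$ in round $\tau$, both edges $uq$ in round $\tau+1$, both edges $qp$ in round $\tau+2$, and both edges $pa$ in round $\tau+3$. The reference values of $u^\pm,q^\pm,p^\pm,a^\pm$ are $c\pm$ the following entries.

| time | $u$ | $q$ | $p$ | $a$ | length fired |
|---|---|---|---|---|---|
| $\tau$ | 6 | 12 | 22 | 30 | 12 |
| $\tau+1$ | 0 | 12 | 22 | 30 | 12 |
| $\tau+2$ | 6 | 6 | 22 | 30 | 16 |
| $\tau+3$ | 6 | 14 | 14 | 30 | 16 |
| $\tau+4$ | 6 | 14 | 22 | 22 | |

A cell is thus an amplifier: releasing an edge of length 12 causes firings of length 16.

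A *necklace* is a sequence of cells with centers $c_0+26i$, glued by $q_i^+=q_{i+1}^-$ and $a_i^+=a_{i+2}^-$. Each cell bursts once per period. Bursts of two cells must be at least 3 rounds apart if they share a $q$-vertex, and at least 4 apart if they share an $a$-vertex. Since $14=26-12$ and $22=52-30$, a burst leaves each shared vertex at the value that the other cell needs. The trajectory is therefore consistent and periodic.

We end a finite necklace with *tails*, which are paths $y_0y_1\cdots y_L$.

- At an unshared $q$-vertex, delete the $p$- and $a$-vertices beyond it, and make it the vertex $y_0$ of a tail of step $\beta=6$.
- Make each remaining unshared $a$-vertex the vertex $y_0$ of a tail of step $\beta=8$.

In an upper tail, $y_k$ rests $\beta k$ above the pre-burst value of $y_0$. Once the burst has lowered $y_0$ by $\beta$, the edges $y_0y_1,y_1y_2,\dots$ fire in consecutive rounds, each with length $2\beta$. During this *sweep*, each $y_k$ is lowered by $\beta$ at one time and then restored. Lower tails are mirror images.

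The *tip* $y_L$ has no edge to restore it, so in $x^\circ$ we restore it by hand. This is the only place where $x^\circ$ departs from the scheduled dynamics.

The $p$-vertices and the vertices of step-8 tails are called *pulse vertices*. Each is displaced by 8 from its rest value at exactly one time per period, and fires only along edges of length 16.

### 4.2 Triggers and drivers

Every cell receives one *trigger*. For a cell bursting at time $\tau$, this is an edge from $u^-$ to a pulse vertex that rests 13 or 15 above $u^-$ and is lowered at time $\tau$, or the mirror image of such an edge at $u^+$. A trigger has length at most 9 at times $\tau$ and $\tau+1$, and length 13 or 15 otherwise.

A *driver* consists of four necklaces that trigger one another. Let $N=8L+1$, $b\in(-13L-13,-13L]$ and $\phi\in\mathbb Z$.

The *ascending half* has cells $U_0,\dots,U_N$ with centers $b+13k$, divided into two necklaces by the parity of $k$. For $k<N$, the cell $U_k$ bursts at $\phi+3k$. For $1\le k<N$, it is triggered by the vertex $p^+$ of $U_{k-1}$. On the tail attached to $a^+$ of $U_{N-3}$, the vertex $y_2$ rests at $b+13N+7$ and is lowered at time $\phi+3(N-1)=\phi+P/2$. It triggers $U_N$, which bursts at that time.

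The *descending half* is the reflection of the ascending half about $b+13N/2$, delayed by $P/2$. Its first cell is also triggered by $y_2$, and the reflection of $y_2$ triggers $U_0$. The required separations between bursts hold in all four necklaces.

Below we need auxiliary cells with prescribed centers $c\in\frac15\mathbb Z\cap[-12.5L,90.5L]$ and prescribed burst times $\tau$. Such a cell occurs in the ascending half of a driver determined by $c\bmod13$ and $\tau-\omega c$. One also occurs in the descending half of a driver determined by $c\bmod 13$ and $\tau+\omega c$. In every case we use, either $\tau-\omega c$ or $\tau+\omega c-36L$ is $O(1)$ modulo $P$. These numbers lie in $\frac1{65}\mathbb Z$, so $O(1)$ drivers supply all the auxiliary cells.

### 4.3 The chain

A *carrier* is a necklace whose centers fill an arithmetic progression of step 26 in $\frac15\mathbb Z\cap[-12L,90L]$. Its cells are colored $0,1,2,0,1,2,\dots$ in increasing order. In *pass* $s\in\mathbb Z$, the cell with center $c$ bursts at time $\lfloor\omega c+\Delta\rfloor+sP$, where
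$$\Delta=\begin{cases}0&\text{for color }0,\\ 20&\text{for color }1,\\ \max\{40,\min\{36L-2\omega c,\ P-20\}\}&\text{for color }2.\end{cases}\tag{3}$$
For cells sharing a vertex, the values of $\omega c$ differ by at most 12. Such cells therefore burst at least 7 rounds apart, ordered first by pass and then by color. Each carrier cell is triggered by an auxiliary cell whose center is 13 away and which bursts 3 rounds earlier.

The *chain* is a path of new edges through carrier vertices $v_0,\dots,v_{15L}$, which have *home* values
$$h_{3k}=15.6k,\qquad h_{3k+1}=15.6(k+1),\qquad h_{3k+2}=15.6(k+2).$$
Since $h_{r+15}=h_r+3\cdot26$, we can use fifteen carriers, one for each residue of $r$ modulo 15, as follows.

| $r\bmod3$ | the vertex $v_r$ | value when *away* |
|---|---|---|
| 0 | $a^+$ of a color-0 cell with center $h_r-22$ | $h_r+8$ |
| 1 | $p^+$ of a color-0 cell with center $h_r-22$ | $h_r-8$ |
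| 2 | $a^-$ of a color-1 cell with center $h_r+22$ | $h_r-8$ |

Each of these $a$-vertices is brought home by the listed cell and sent away by a cell of color 2. Thus (3) gives two facts, with times taken modulo $P$.

**(F1)** For $r\not\equiv1\pmod 3$, the vertex $v_r$ is home during one interval, which starts within 100 of $\omega h_r$ and ends within 100 of $36L-\omega h_r$.

**(F2)** For $r\equiv1\pmod 3$, the vertex $v_r$ is away at a single time, which lies in $[\omega h_r-4,\omega h_r]$. At that time $v_{r+1}$ is also away, since it comes home only after $\omega h_r+20$.

The *window* of $v_r$ is the set of times within 200 of $\omega h_r$ or of $36L-\omega h_r$, modulo $P$. For each time $t$ in the window, add a *guard* edge from $v_r$ to the $p$-vertex of an auxiliary cell. Choose this vertex to rest at distance $7.8$ from $h_r$ on the away side, and to be displaced to distance $15.8$ at time $t$. The cell has center $h_r\pm29.8$ and bursts at $t-3$.

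Finally, take a second copy of everything built so far, with its schedule delayed by $P/2$.

### 4.4 The scaffold

The remaining vertices are *frozen*: the schedule never fires them.

The *scaffold* is a path whose values increase along it and span $[-200L,200L]$. It contains a vertex $z$ of value $15.5$. Its edge lengths lie in $(15.4,15.45)$ and decrease strictly with the distance from $z$. Join $z$ to both copies of $v_0$.

Give an *anchor* to every $p$-vertex and to every tail vertex $y_k$ with $k\le L/2$. An anchor is a path of 101 edges that leads to the scaffold through new frozen vertices. Its first new vertex lies on the side toward which the anchored vertex gets displaced. Its distance from the rest value is $15.1$ for a pulse vertex and $9$ for a vertex of a step-6 tail. The other 100 edges go upward, with strictly increasing lengths in $(15.2,15.4)$. Their total can be any number in $(1520,1540)$, so the anchor can be made to end at a scaffold vertex.

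The resulting graph is connected and has $O(L)$ vertices. Its edges have bounded length, and every unit interval contains $O(1)$ reference values, so its degrees are bounded. In each round, $O(1)$ cells are bursting and each of the $O(1)$ tails fires at most one edge.

### 4.5 Load-Balancing follows the schedule

The first lemma says that the reference trajectory selects the schedule, except for two families of ties.

**Lemma 1.** *In $x^\circ(t)$, every scheduled edge is dominant and every other edge is blocked, with the possible exception of*

1. *tail edges $y_ky_{k+1}$ with $k>L/2$;*
2. *chain edges $v_rv_{r+1}$ at times when $\omega h_r+200<t-sP<36L-\omega h_r-200$ for some integer $s$, and their delayed counterparts in the second copy.*

*Each comparison needed either involves only frozen vertices or holds with margin at least $0.05$.*

The second lemma breaks these ties and removes the intervention at the tips. Let $B_t$ be the averaging matrix of the matching scheduled for round $t$, and put $K=\lfloor L^2/(10^5\ln L)\rfloor$.

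**Lemma 2.** *For large $L$, there is a solution of $x(t+1)=B_tx(t)$ that agrees with $x^\circ$ on the frozen vertices and selects the scheduled matching for all $3P\le t\le(K-1)P$. In these rounds, all fired edges have length at most 17.*

The lemmas are proved in Appendices B and C.

*Proof of Theorem 3.* Choose $L=\lfloor n/C_0\rfloor$ with $C_0$ a large constant, and lengthen the scaffold to obtain exactly $n$ vertices. Start Load-Balancing at $x(3P)$. By Lemma 2, it follows the schedule for $(K-4)P=\Theta(n^3/\ln n)$ rounds. Each of these rounds fires $O(1)$ edges and lowers $V$ by $O(1)$. The scaffold values alone force $V(x(3P))=\Omega(n^3)$. ∎

## 5 Consequences for distributed optimization

The subgradient method of [1] for minimizing $\sum_if_i$ is
$$W(t+1)=A(t,X(t))X(t),\qquad X(t+1)=W(t+1)-\alpha(t+1)G(t+1).\tag{4}$$
Here $A$ is the averaging matrix, and row $i$ of $G$ is a subgradient of $f_i$ at row $i$ of $W$. One might expect heterogeneous gradients to destroy the ordering that keeps Load-Balancing sequential. They can instead sustain it.

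On the ring, let $c_j=e^{2\pi\mathrm ij/n}$ and take the Huber losses
$$f_j(w)=\begin{cases}\frac12|w-c_j|^2,&|w-c_j|\le2,\\ 2|w-c_j|-2,&\text{otherwise.}\end{cases}$$
These functions are convex, their gradients are bounded by 2, and their sum is minimized at $0$.

**Theorem 4.** *Let $n\ge6$, and let $\alpha(t)>0$ satisfy $\alpha(t)\to0$ and $\alpha(t)/\alpha(t+1)\to1$. For every large $t_0$, there is a nonempty open set of states $X(t_0)$ from which (4) with Load-Balancing fires exactly one edge per round forever. Moreover,*
$$\lim_{t\to\infty}\frac{\sqrt{V(X(t))/n}}{\alpha(t)}=\big(1+O(1/n)\big)\frac{n^3}{4\pi^2}.$$

The proof is in Appendix D.

In all our examples, an agent refuses a useful request while waiting for a neighbor who refuses it in turn. The *max-neighbor rule* of [5] avoids this. Each agent becomes a sender or a receiver by a fair coin toss. Each sender $i$ proposes to one member of $\mathcal S_i$, and each receiver averages with its most distant proposer. The shortest-path argument used for scalars in [5, 6] adapts to the Euclidean variance (Appendix E).

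**Proposition 5.** *In every dimension, a round of the max-neighbor rule contracts $\mathbb EV$ by a factor of at most $\lambda=1-1/(12(n-1)D)$.*

The matrices of this rule are doubly stochastic and contracting, so the convergence theorems of [1] apply to it. On the instance above, Jensen's inequality and the triangle inequality give
$$\mathbb E\sqrt{V(X(t+1))/n}\le\sqrt\lambda\;\mathbb E\sqrt{V(X(t))/n}+2\alpha(t+1).$$
Hence, from every initial state,
$$\limsup_{t\to\infty}\frac{\mathbb E\sqrt{V(X(t))/n}}{\alpha(t)}\le\frac2{1-\sqrt\lambda}=O(n^2).$$

## 6 Conclusions

Requiring maximal dissent to be mutual can make a synchronous scheme sequential. Its worst-case averaging time has exponent 3 in every dimension, whereas the one-sided rule needs only $O(n^2)$ rounds to halve the variance. These are worst-case statements: the initial states are finely tuned, and the constants in Theorem 3 are large. We leave open whether the logarithm in Theorem 3 can be removed, and how much persistent noise is needed to restore parallelism.

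## Appendix A: Proof of Proposition 1

Let $\ell>0$ be the largest edge length. Let $H$ be the graph formed by the edges of length $\ell$ and their endpoints, with degrees $d_i$ and maximum degree $d_{\max}$. For a vertex $i$ of $H$, the set $\mathcal S_i$ is its neighborhood in $H$, and every member of this set sends $i$ a request. So an edge $ij$ of $H$ fires with probability $1/(d_id_j)$. The expected number of such firings is
$$\frac12\sum_{i\in H}\frac1{d_i}\sum_{j\in\mathcal S_i}\frac1{d_j}\ge\frac12\sum_{i\in H}\frac1{d_{\max}}\ge\frac12 .$$
The expected decrease of $V$ is therefore at least $\ell^2/4$, while $V\le\frac{n-1}2D^2\ell^2$. ∎

## Appendix B: Proof of Lemma 1

Away from the tips, a $u$-, $p$- or tail vertex that is off its rest value fires in the current round. So does a $q$-vertex at offset 6.

**Scheduled edges.** When a shared $q$-vertex fires, its neighbors in the other cell are at rest. Its other three edges have lengths $10,8,8$ in round $\tau+1$, and $0,14,2$ in round $\tau+2$. Together with the burst table, this shows that unscheduled cell and tail edges have length at most 14.

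A chain edge has length $15.6$ when both ends are home. An away endpoint moves 8 toward its chain neighbor, with one exception: $v_{3k+1}$ moves away from $v_{3k+2}$. By (F2), that move is compensated. Chain edges therefore have length at most $15.6$.

Triggers, guards and edges with a frozen endpoint have length at most $15.8$. Hence every scheduled edge of length 16 is dominant.

The scheduled edges of length 12 are $u^-u^+$, the edges $uq$, and the edges of step-6 tails. When they fire, adjacent cell and tail edges have length at most 10, and adjacent triggers and anchor edges have length at most 9. They are dominant as well.

**Other edges.** An edge adjacent to a dominant edge is blocked, so assume that neither endpoint fires.

- The edge $u^-u^+$ has length 12 and is blocked by its trigger.
- An edge $uq$ has length at most 8 and is blocked by $u^-u^+$.
- Edges $qp$ and $pa$, triggers, guards, and step-8 tail edges with $k\le L/2$ have length at most 15. Each is blocked by an anchor edge of length $15.1$.
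- Step-6 tail edges with $k\le L/2$ are blocked by an anchor edge of length 9.
- Each anchor edge is blocked by the next one, and the last by a scaffold edge.

Every chain edge has an $a$-vertex as an endpoint. If that vertex is not firing, its two $p$-neighbors in the carrier are at rest, and one of them is at distance 8. A chain edge with an away endpoint has length at most $7.6$, so it is blocked. If both ends of $v_rv_{r+1}$ are home and $t$ is in the window of $v_r$, a guard of length $15.8$ blocks the edge. If both are home and $t$ is outside that window, (F1) places us in exception 2.

If $v_0$ is away, then $zv_0$ has length $7.5$ and is blocked by an edge of length 8. If $v_0$ is home, then $zv_0$ has length $15.5$. It is blocked by a guard during the window of $v_0$, and otherwise by $v_0v_1$, which has length $15.6$.

Finally, (F1) shows that $v_0$ is home throughout $[100,36L-100]$, which is more than half a period. At every time, one of the two edges $zv_0$ therefore has length $15.5$ and blocks both scaffold edges at $z$. Every other scaffold edge is blocked by its neighbor closer to $z$. The stated margin can be read from these comparisons. ∎

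## Appendix C: Proof of Lemma 2

We first show that errors spread diffusively. The proof uses the exponential-weight method of Davies [11].

**Lemma 3.** *Suppose that each vertex fires at most four times in any $P$ consecutive rounds, and let $\Phi$ be a product of at most $KP$ consecutive matrices $B_t$. If $i$ and $j$ are at distance at least $\ell$ in the graph of scheduled edges, and $\ell\le4K$, then $0\le\Phi_{ij}\le e^{-\ell^2/(80K)}$.*

*Proof.* Put $\kappa=\ell/(40K)\le1/10$, $w_v=\exp(2\kappa\min\{\operatorname{dist}(v,j),\ell\})$ and $Q(x)=\sum_vw_vx_v^2$. On a scheduled edge $uv$, we have $|w_u-w_v|\le\kappa(w_u+w_v)$. Firing it with endpoint values $m\pm\delta$ changes $Q$ by
$$-(w_u+w_v)\delta^2-2(w_u-w_v)m\delta\le(w_u+w_v)\big(2\kappa^2m^2-\delta^2/2\big).$$
Consider a block of at most $P$ rounds starting from $x$, and let $\Sigma_v$ be the sum of $\delta^2$ over the firings at $v$ in this block. By Cauchy–Schwarz, each of these firings has $m^2\le5(x_v^2+\Sigma_v)$. The total change of $Q$ is at most
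$$\sum_vw_v\big(40\kappa^2(x_v^2+\Sigma_v)-\Sigma_v/2\big)\le40\kappa^2Q(x).$$
Starting from the indicator of $j$, we obtain $e^{2\kappa\ell}\Phi_{ij}^2\le e^{40\kappa^2K}$. ∎

Our schedule satisfies the hypothesis. With $\ell=L/4$, the bound is at most $L^{-70}$.

*Proof of Lemma 2.* Put $\eta=L^{-10}$ and $\rho=1+L^{-3}$. We define a perturbation $\xi(t)$ for $0\le t\le KP$. It vanishes except on carrier cells and tails. The second copy is treated in the same way, with its delay.

**Step 1: the chain.** Extend a carrier to a two-sided infinite necklace, using (3). Cells of equal color are disjoint. Let $M$ be the linear map that bursts all cells of color 0, then those of color 1, and then those of color 2.

The map $M$ preserves the finite-dimensional space of functions that are multiplied by $\rho$ under an upward shift of three cells. On this space it is a nonnegative matrix depending analytically on $\rho$. It is irreducible, because the necklace is connected and every averaging matrix has a positive diagonal. At $\rho=1$ it is stochastic. Its Perron eigenvalue $\mu$, and the entries of a suitably normalized Perron vector on three consecutive cells, are therefore $1+O(L^{-3})$. The number $\mu$ is the same for all carriers.

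Every vertex experiences its firings in the same order under (3) as under iteration of $M$. The Perron vector thus gives a solution of the scheduled dynamics on the infinite necklace. On the finite carrier and for $t\le KP$, this solution is $1+o(1)$, since only $O(L)$ shifts and $O(L^2)$ passes are involved. After $v_r$ comes home in pass $s$, its value in this solution is $\mu^s\psi_r$, where $\psi_{r+15}=\rho\psi_r$.

Extend $\sigma_r=\operatorname{sign}(h_{r+1}-h_r)$ to all integers with period 3, and set
$$\chi_r=\eta\sum_{k=-\infty}^{r-1}\sigma_k\rho^{k/15}.$$
Then $\chi_{r+15}=\rho\chi_r$, and $\chi_r=O(L^{-7})$ along the chain. On the carrier containing $v_r$, let $\xi$ be $\chi_r/\psi_r$ times the solution above. This factor depends only on $r\bmod 15$.

In exception 2 of Lemma 1, we have $\omega h_r<18L-200$, so $v_{r+2}$ exists. By (F1) and (F2), the vertices $v_r,v_{r+1},v_{r+2}$ are all home and last moved in pass $s$. In $x^\circ+\xi$, the edges $v_rv_{r+1}$ and $v_{r+1}v_{r+2}$ then have lengths
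$$15.6+\eta\mu^s\rho^{r/15}\quad\text{and}\quad15.6+\eta\mu^s\rho^{(r+1)/15}.\tag{5}$$
The second exceeds the first by at least $L^{-13}/40$.

**Step 2: the tails.** Number the sweeps of a tail consecutively, with sweep 0 starting in $[0,P)$. On an infinite upper tail, assign the value $-\eta(k^2+2s)$ to both ends of $y_ky_{k+1}$ after this edge fires in sweep $s$. This respects averaging, because
$$2(k^2+2s)=\big((k-1)^2+2s\big)+\big((k+1)^2+2(s-1)\big).$$
Define $\xi$ on $y_1,\dots,y_L$ by restriction, with the opposite sign on lower tails. Altogether, $\|\xi(t)\|_\infty=O(L^{-7})$.

**Step 3: the true trajectory.** Put $\hat x=x^\circ+\xi$, and let $x(0)=\hat x(0)$ and $x(t+1)=B_tx(t)$. The error $e=x-\hat x$ satisfies
$$e(t+1)=B_te(t)+\nu(t),\qquad\nu(t)=B_t\hat x(t)-\hat x(t+1).$$
The source $\nu$ is supported on $O(1)$ vertices, of two kinds.

- At the vertices $y_0,y_1$ of the tails, it is $O(L^{-7})$. Since the $B_t$ are stochastic, these sources contribute $O(L^{-4})$ to $\|e(t)\|_\infty$.
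- At the tip of an upper tail, it equals $-(\beta-\eta(2L-1))$ once per period and is zero otherwise. The sign is reversed on lower tails.

By Lemma 3, all sources at distance at least $L/4$ from a vertex, along scheduled edges, together contribute at most $L^{-20}$ to its error.

It follows that $x-x^\circ=o(1)$ outside the last quarters of the tails, and that $x=x^\circ$ on frozen vertices. The comparisons of Lemma 1 therefore persist. Each chain vertex differs in reference value by at least $11L$ from the ends of its carrier, so it is at distance more than $L/4$ from all sources. Its error is at most $L^{-20}$, and (5) shows that the edges in exception 2 are blocked.

**Step 4: the outer tails.** By symmetry, consider an upper tail, and let $e'$ be the part of $e$ caused by its own tip. That source is nonpositive and $P$-periodic. Hence $e'(t+P)-e'(t)$ is nonpositive at $t=0$ and evolves by the matrices $B_t$, so it stays nonpositive. For $k\ge L/3$, all other sources are distant, and so
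$$x_{y_k}(t+P)-x_{y_k}(t)\le-2\eta+2L^{-20}<0.\tag{6}$$

Let $m_{k,s}$ be the common value produced by $y_ky_{k+1}$ in sweep $s$, and put $m_{L,s}=m_{L-1,s}$. Then $2m_{k,s}=m_{k-1,s}+m_{k+1,s-1}$. The signed length of this edge between sweeps is $\delta_{k,s}=m_{k+1,s}-m_{k,s}$. By (6),
$$\delta_{k-1,s}-\delta_{k,s}=m_{k+1,s-1}-m_{k+1,s}>0\qquad(L/3\le k<L).$$
Since $\delta_{L-1,s}=0$, these lengths are nonnegative and strictly decreasing in $k$. Thus an edge in exception 1 with no firing endpoint is blocked by its predecessor.

When such an edge is scheduled in sweep $s$, its length is
$$m_{k+1,s-1}-m_{k-1,s}>\delta_{k-1,s-1}+\delta_{k,s-1}.$$
Its predecessor has length 0, and its successor, if there is one, has length $\delta_{k+1,s-1}$. So the edge is dominant. Its length also equals $2\delta_{k-1,s}$, which is at most $2\beta+o(1)$ by monotonicity. For $3P\le t\le(K-1)P$, all sweeps used in this argument lie within $[0,KP]$. ∎

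## Appendix D: Proof of Theorem 4

Put $\theta=2\pi/n$, $\zeta=e^{\mathrm i\theta}$ and $b=n/(1-\cos\theta)\ge2n$. Let $B_t$ average the edge $\{t,t+1\}$, and let $\mathbf c=(c_j)$. We first find a periodic solution of
$$Z^\circ(t+1)=B_tZ^\circ(t)+\mathbf c .$$
At time $t$, prescribe the differences $z_{j+1}-z_j=g_k(c_{j+1}-c_j)$ for $j=t-k$, where
$$g_1=1,\qquad g_k=k+\zeta b/2\quad(2\le k\le n-1),\qquad g_n=b .$$
Firing an edge sets its difference to zero and adds half of it to each adjacent difference. Adding $\mathbf c$ then increases every coefficient by 1. This sends $g_n$ to $g_1$ and each other $g_k$ to $g_{k+1}$, where the case $k=n-1$ uses $n+b\cos\theta=b$.

The sum of the prescribed differences is preserved by this update and is also multiplied by $\zeta$, so it is zero. The differences therefore define a mean-zero state $Z^\circ(t)$ that solves the recursion.

Since $\cos\theta>0$, we have
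$$|g_1|<|g_2|<\dots<|g_{n-1}|\le n-1+b/2<g_n.$$
Thus $Z^\circ(t)$ selects $\{t,t+1\}$ alone. Also, $g_k-b/2=O(b/n)$ except for two indices, where it is $O(b)$. Summing differences gives $Z^\circ=\frac b2(\mathbf c+O(1/n))$ entrywise. Hence $\sqrt{V(Z^\circ)/n}$, which does not depend on $t$, equals $(1+O(1/n))\,n^3/(4\pi^2)$.

Now run (4) with the matrices $B_t$. If $\alpha\le1$ and the states start in the unit disc, they stay there, and
$$X(t+1)=(1-\alpha(t+1))B_tX(t)+\alpha(t+1)\mathbf c .$$
Let $Y(t)=(X(t)-\bar x(t)\mathbf 1)/\alpha(t)-Z^\circ(t)$. Then
$$Y(t+1)=\kappa_tB_tY(t)+(\kappa_t-1)B_tZ^\circ(t),\qquad\kappa_t=(1-\alpha(t+1))\frac{\alpha(t)}{\alpha(t+1)}\to1 .$$
The $B_t$ are orthogonal projections whose only common fixed vectors are constant. A product of $n$ consecutive ones therefore has norm less than 1 on mean-zero vectors.

It follows that $Y(t)\to0$, and that $\sup_{t\ge t_0}\|Y(t)\|$ is arbitrarily small when $t_0$ is large and $Y(t_0)$ is small. For $X(t_0)$ in a small neighborhood of $\alpha(t_0)Z^\circ(t_0)$, every $X(t)$ thus selects $\{t,t+1\}$ alone. Load-Balancing follows this trajectory, and the limit follows from $Y(t)\to0$. ∎

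## Appendix E: Proof of Proposition 5

Let $\pi(i)\in\mathcal S_i$ be the neighbor to which $i$ would propose. Put $r_i=\|\mathbf x_i-\mathbf x_{\pi(i)}\|$ and $R_j=\max\{r_i:\pi(i)=j\}$, with $R_j=0$ if this set is empty.

If $R_j>0$, then with probability at least $1/4$, agent $j$ is a receiver and a maximizing $i$ is a sender. In that event, $j$ accepts an edge of length $R_j$. The expected decrease of $V$ is therefore at least $\frac18\sum_jR_j^2$.

Take a shortest path between any two agents $a$ and $b$. A given vertex $j$ is adjacent to at most three vertices of this path. By Cauchy–Schwarz,
$$\|\mathbf x_a-\mathbf x_b\|^2\le D\sum_{i\text{ on the path}}r_i^2\le3D\sum_jR_j^2 .$$
Thus $V\le\frac32(n-1)D\sum_jR_j^2$, which proves the claim. ∎
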